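# Online Regression with Monotone Costs of Non-zeros: Logarithmic Regret under Restricted Strong Convexity, and a Budget Threshold for Sparse Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone cost of non-zeros often represents the price of measuring features. Existing greedy and iterative hard thresholding (IHT) algorithms for such costs nevertheless read every feature of every training example. We study the problem in which the budget also binds during learning. We assume restricted strong convexity and smoothness, with condition number $\kappa$, and a second-moment bound on the gradients. No sparse model is assumed for the labels.

For costs with superadditivity ratio $\beta$ and restricted inverse curvature $\theta$, we give a polynomial-time algorithm that spends $O(\kappa c^*/(\theta\beta))$ per example. Its expected regret against any fixed bounded predictor of cost $c^*$ is logarithmic in the horizon. For submodular costs and globally well-conditioned losses, an expected budget of $O(\kappa c^*)$ suffices.

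For least squares with the cardinality cost, a covariance bounded below and large dimension $d$, the regret is optimal up to a logarithm, and the budget has an information-theoretic threshold. For fixed $\kappa$, $\delta$ and large fixed sparsity $k$, the minimax regret is nearly linear in $d$ with $(1+\delta)\kappa k+2$ features per example. With $(1-\delta)\kappa k$ features, it is $\Omega(d^2)$ once the horizon reaches $d^2$.

## 1 INTRODUCTION

Sakaue (2019) studied the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ l(x)\qquad\text{subject to}\quad G(\operatorname{supp}(x))\le c,$$

where $G$ is a monotone set function. He proved that IHT with a cost-benefit greedy (CBG) projection approaches a target of cost $c^*$ when $c$ is of order $(\kappa^2+\log(1/\epsilon))\,c^*/(\theta\beta)$. Here $\epsilon$ is the accuracy, and $\theta,\beta$ measure how close $G$ is to being additive.

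In a typical application, $G(S)$ is the price of the medical tests or sensor readings in $S$. Both CBG and IHT use all features of the training data. They therefore pay $G([d])$ per example in order to find a predictor that costs $c$. We ask whether such a predictor can be learned while the budget is respected from the first example on, and how large the budget must then be.

In our setting, the learner buys a set of features in each round, predicts, and sees the label. We compare its total loss over $T$ rounds with that of a $k$-sparse predictor of cost at most $c^*$.

### 1.1 Contributions

Our upper bounds assume $\mu$-restricted strong convexity (RSC), $\nu$-restricted smoothness (RSM), a comparator of bounded norm, and a second-moment bound $\sigma^2$ on the partial derivatives. Put $\kappa=\nu/\mu$. Let $\bar\kappa=\kappa$ for quadratic losses with Hessian at least $\mu I$, and $\bar\kappa=2\kappa-1$ otherwise.

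- **Logarithmic regret.** We give an IHT-style algorithm with expected regret $O(\sigma^2k\tau\log(dT)/\mu)$, for a fixed relative slack in the budget. Here $\tau$ is the number of rounds in which the spare budget can cover all features. The algorithm applies to three classes of costs:
  - Sakaue's class, with a hard budget slightly above $\bar\kappa c^*/(\theta\beta)$ (Theorem 2);
  - all monotone submodular costs, with an expected budget slightly above $\bar\kappa c^*$, if the loss is globally well-conditioned (Theorem 3);
  - all monotone subadditive costs, with a hard budget (Theorem 4). Polynomial running time here needs an exact projection oracle.
- **Lower bounds.** For every monotone cost, the regret is at least of the order of the covering time at the full budget. For the cardinality cost and large $d$, our regret bound is tight up to its logarithm (Theorem 5).
- **A threshold at the condition number.** For least squares with the cardinality cost, the minimax regret jumps from nearly linear to at least quadratic in $d$ as the budget falls below $\kappa k$. This holds for large fixed $k$ and a covariance bounded below, regardless of computing power (Theorem 6 and Corollary 1).

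### 1.2 Related Work

**Offline optimization.** For the cardinality cost, IHT needs sparsity $O(\kappa^2k)$ (Jain et al., 2014). Axiotis and Sviridenko (2022) obtained $O(\kappa k)$ by learning the weights of a quadratic regularizer. Lin et al. (2026) study the computational hardness of improving this dependence. These works have full access to the loss.

**Limited observation.** Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) learn norm-bounded predictors from a few features per example, but do not restrict the predictor's support. Zolghadr et al. (2013) charge additive feature costs online and use an exponential-time algorithm.

For the cardinality cost, our problem is online sparse linear regression. Foster et al. (2016) gave an inefficient algorithm with $\sqrt T$ regret and proved hardness for arbitrary designs. Efficient algorithms for labels that follow a sparse linear model were given by Kale et al. (2017), Ito et al. (2017), Murata and Suzuki (2018) and Li et al. (2025). Some of these need fewer features than ours.

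The closest result for arbitrary labels is due to Kale et al. (2017). For designs that are well-conditioned on blocks of consecutive rounds, they obtain regret $\tilde O(T^{2/3})$ with a number of features that grows like $k\log T$. They asked for a better bound and for matching lower bounds. Under a comparable assumption, we obtain logarithmic regret with a budget independent of $T$. A recent preprint of Cao et al. (2026) also gives regret bounds for the cardinality problem; we have not been able to compare its statements with ours in detail.

**Borrowed techniques.** Our gradient estimator follows the limited-observation papers above. The rounding is a form of Maurey's sampling argument, and its variance is the penalty of the perspective relaxation (Frangioni and Gentile, 2006). Second-order corrections to exponential weights go back to Cesa-Bianchi et al. (2007). Quadratic surrogates centered at the current prediction appear in van Erven and Koolen (2016). Lemma 3 is the argument of Hazan et al. (2007). Shamir (2014) used hidden correlated pairs in lower bounds for information-constrained learning.

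## 2 BACKGROUND

**Costs.** Let $G:2^{[d]}\to\mathbb R_{\ge0}$ be monotone with $G(\emptyset)=0$. Write $G(j\mid S)=G(S\cup\{j\})-G(S)$, $w_j=G(\{j\})$ and $w(S)=\sum_{j\in S}w_j$. Put $\rho=\max_jw_j$, and assume $c^*\ge\rho>0$ and $k\ge1$. The superadditivity ratio $\beta\in(0,1]$ and the restricted inverse curvature $\theta\in(0,1]$ satisfy

$$\beta\,w(S)\le G(S)\quad(|S|\le k),\qquad \theta\,G(j\mid S)\le w_j\quad(j\notin S).$$

The *covering time* $\tau(c)$ is the least $\tau$ for which some distribution on $\{S:G(S)\le c\}$ includes every $j$ with probability at least $1/\tau$.

**Protocol.** In round $t$, the learner buys a set $U_t$ and plays a vector $z_t$ supported on it. It suffers $f_t(z_t)$ and learns $\partial_jf_t(z_t)$ for $j\in U_t$. This feedback is available for any differentiable loss of the prediction $\langle a_t,z_t\rangle$, once the label $y_t$ and the features $(a_t)_{U_t}$ are revealed.

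The random function $f_t$ may depend on the history. Given the history, it is independent of the learner's coins in round $t$. Let $\mathbb E_t$ denote expectation given the history, put $l_t=\mathbb E_tf_t$, and assume $\nabla l_t=\mathbb E_t\nabla f_t$.

A *hard budget* requires $G(U_t)\le c$. An *expected budget* requires $\mathbb E_tG(U_t)\le c$ for every history. The regret against a fixed vector $x^*$ is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(f_t(z_t)-f_t(x^*)\big).$$

Throughout, $\|\cdot\|$ is the Euclidean norm, $S^*=\operatorname{supp}(x^*)$, $|S^*|\le k$, $G(S^*)\le c^*$ and $\|x^*\|\le R$.

**Losses.** Let $\mathcal D=\{x:G(\operatorname{supp}(x))\le c\}$ for a hard budget, and $\mathcal D=\mathbb R^d$ for an expected budget. For all $t$, $j$ and $x,x'\in\mathcal D$, we assume

$$\tfrac\mu2\|x'-x\|^2\le l_t(x')-l_t(x)-\langle\nabla l_t(x),x'-x\rangle\le\tfrac\nu2\|x'-x\|^2,\tag{A1}$$

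$$\mathbb E_t\,(\partial_jf_t(x))^2\le\sigma^2\big(1+\|x\|^2/R^2\big),\qquad\text{where }\sigma\ge\mu R.\tag{A2}$$

The learner knows $\mu,\nu,\sigma,R$ and $c^*$. We set $\bar\kappa=\kappa$ if the following also holds, and $\bar\kappa=2\kappa-1$ otherwise:

$$\text{each }l_t\text{ is quadratic, with Hessian }\succeq\mu I.\tag{A3}$$

For *least squares*, $f_t(x)=\frac12(\langle a_t,x\rangle-y_t)^2$, and (A1) and (A3) concern only $\Sigma_t=\mathbb E_ta_ta_t^\top$. If also $\|a_t\|_\infty\le1$ and $|y_t|\le1$, then (A2) holds with $\sigma^2=2\max\{1,\nu R^2\}$. The labels are otherwise arbitrary.

Deterministic data are covered by letting $f_t$ be the average loss on a block of $n$ consecutive examples. Then (A1) concerns the Gram matrix of each block, and the regret counted over examples is $n\,\mathrm{Reg}_T$.

## 3 IHT WITH RANDOMIZED PROJECTION

> **Algorithm 1** IHT with randomized projection
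>
> 1. Initialize $u_{jr}\leftarrow0$ and $M_{jr}\leftarrow0$ for $j\in[d]$ and $0\le r\le L$.
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp; $Q\leftarrow\arg\min_{Q\in\mathcal K}\ \eta\langle Q,M\rangle+\mathrm{KL}(Q\|Q^0)$
> 4. &emsp; $p_j\leftarrow1-Q_{j0}$ and $x_j\leftarrow\sum_rQ_{jr}u_{jr}$
> 5. &emsp; Draw $S$ from the rounding of $p$, and independently draw $W$.
> 6. &emsp; Buy $S\cup W$ and play $z$, where $z_j=x_j\mathbf 1[j\in S]/q_j$.
> 7. &emsp; $g_j\leftarrow\partial_jf_t(z)\,\mathbf 1[j\in W]/\Pr[j\in W]$
> 8. &emsp; Define $h_j(v)=g_j(v-x_j)+\frac\lambda2(v-x_j)^2$.
> 9. &emsp; $M_{jr}\leftarrow M_{jr}+h_j(u_{jr})+\frac\eta2h_j(u_{jr})^2$
> 10. &emsp; $u_{jr}\leftarrow$ the point of $[-R_r,R_r]$ nearest to $u_{jr}-\frac2{\lambda t}h_j'(u_{jr})$

The cost enters Algorithm 1 through three objects, which we construct in Section 4.

- A closed convex set $P\subseteq[0,1]^d$ that contains $\mathbf 1_{S^*}$ and all small positive multiples of $\mathbf 1$.
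- A *$B$-rounding*, where $B>\bar\kappa$. It maps $p\in P$ to a random set $S$ with known marginals $q_j$ that satisfy
$$\frac1{q_j}-1\le\frac1B\Big(\frac1{p_j}-1\Big).\tag{1}$$
- A random exploration set $W$ with $\Pr[j\in W]\ge\gamma$ for all $j$.

The parameters are

$$\xi=\min\Big\{\frac12,\,1-\frac{\bar\kappa}B\Big\},\qquad\lambda=\Big(1-\frac\xi2\Big)\mu,\qquad\Gamma=\frac{20\sigma^2}\gamma,\qquad\eta=\frac{\xi\mu}{4\Gamma}.$$

Let $L=1+\lceil\frac12\log_2d\rceil\le d$, $R_0=0$, and $R_r=2^{1-r}R$ for $1\le r\le L$. Each row $Q_j$ is a distribution on $\{0,\dots,L\}$, and $\mathrm{KL}$ is summed over rows. The prior is $Q^0_{j0}=\frac d{d+1}$ and $Q^0_{jr}=\frac1{(d+1)L}$ for $r\ge1$. The constraint set is

$$\mathcal K=\Big\{Q:\ (1-Q_{j0})_{j}\in P,\ \ \sum_{j,r}Q_{jr}R_r^2\le5R^2\Big\}.$$

Each $u_{jr}$ is a clipped running average of the gradient steps $x_j-g_j/\lambda$. Steps 3–6 replace the hard projection of IHT by a random one. Two quantities govern the analysis:

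$$D=\|x-x^*\|^2,\qquad V=\sum_{j,r}Q_{jr}(u_{jr}-x_j)^2.$$

We omit the index $t$ within a round, and write $\langle Q,h\rangle=\sum_{j,r}Q_{jr}h_j(u_{jr})$.

The key lemma bounds the regret by that of the separable losses $h_j$, with a margin proportional to $D+V$. This margin will absorb the noise caused by partial observation.

**Lemma 1.** *Assume (A1), (A2), $x^*\in\mathcal D$, and that $z\in\mathcal D$ always holds. Then*

$$\mathbb E_t\,l_t(z)-l_t(x^*)\le\mathbb E_t\Big[\langle Q,h\rangle-\sum_jh_j(x_j^*)\Big]-\frac{\xi\mu}4(D+V).$$

*Moreover, for each $v\in[-R,R]$ determined by the history,*

$$\mathbb E_t\,h_j'(v)^2\le\Gamma,\qquad\mathbb E_t\,h_j(v)^2\le\Gamma(v-x_j)^2.\tag{2}$$

*Proof.* We have $\mathbb E_tz=x$. Since $u_{j0}=0$, the Cauchy–Schwarz inequality gives $x_j^2/p_j\le\sum_rQ_{jr}u_{jr}^2$. By (1),

$$s:=\mathbb E_t\|z-x\|^2=\sum_jx_j^2\Big(\frac1{q_j}-1\Big)\le\frac VB.\tag{3}$$

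Let $z'$ be an independent copy of $z$. Adding the upper inequalities of (A1) for $(z,z')$ and $(z',z)$ gives

$$\mathbb E_t\langle\nabla l_t(z),z-x\rangle=\tfrac12\mathbb E_t\langle\nabla l_t(z)-\nabla l_t(z'),z-z'\rangle\le\nu s.\tag{4}$$

Put $\bar g=\mathbb E_tg=\mathbb E_t\nabla l_t(z)$. Then

$$\begin{aligned}\mathbb E_tl_t(z)-l_t(x^*)&\le\mathbb E_t\big[\langle\nabla l_t(z),z-x^*\rangle-\tfrac\mu2\|z-x^*\|^2\big]&&\because\text{(A1)}\\&\le\langle\bar g,x-x^*\rangle-\tfrac\mu2D+\big(\nu-\tfrac\mu2\big)s.&&\because\text{(4)}\end{aligned}$$

Under (A3), we have $\bar g=\nabla l_t(x)$, and $\mathbb E_tl_t(z)-l_t(x)$ is half of the left side of (4). Strong convexity at $x$ then gives the same bound with $\frac\nu2s$ as its last term. In either case the last term is $\frac{\bar\kappa\mu}2s$, which is at most $(1-\xi)\frac\mu2V$ by (3).

On the other hand, the definition of $h_j$ gives

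$$\mathbb E_t\Big[\langle Q,h\rangle-\sum_jh_j(x_j^*)\Big]=\langle\bar g,x-x^*\rangle-\tfrac\lambda2D+\tfrac\lambda2V.$$

The first claim follows from $\lambda=(1-\xi/2)\mu$.

Next, $\mathbb E_t\|z\|^2\le\|x\|^2+V=\sum_{j,r}Q_{jr}u_{jr}^2\le5R^2$. Thus (A2) gives $\mathbb E_tg_j^2\le6\sigma^2/\gamma$, and

$$\mathbb E_t(|g_j|+2\mu R)^2\le(\sqrt6+2)^2\sigma^2/\gamma\le\Gamma.$$

This implies (2), because $|v-x_j|\le2R$. ∎

The next lemma controls Step 3. It places no bound on the size of the losses.

**Lemma 2.** *Let $\mathcal K$ be a closed convex subset of a product of finite simplices that contains a point with positive entries. Let $Q^0$ be a positive point of this product. For real arrays $H_1,\dots,H_T$, with squares taken entrywise, put*

$$F_t(Q)=\mathrm{KL}(Q\|Q^0)+\eta\sum_{i\le t}\big\langle Q,H_i+\tfrac\eta2H_i^2\big\rangle.$$

*Let $Q^t$ minimize $F_{t-1}$ on $\mathcal K$, for $t\ge1$. Then every $Q^*\in\mathcal K$ satisfies*

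$$\sum_{t\le T}\langle Q^t-Q^*,H_t\rangle\le\frac{\mathrm{KL}(Q^*\|Q^0)}\eta+\frac\eta2\sum_{t\le T}\langle Q^t+Q^*,H_t^2\rangle.$$

*Proof.* The second derivative of $e^{-s-s^2/2}$ is $ve^{-v/2}$ with $v=s^2+2s$, and this is at most $2/e$. Hence

$$e^{-s-s^2/2}\le1-s+s^2/2\qquad\text{for all }s\in\mathbb R.\tag{5}$$

The entropy has infinite slope at zero, so $Q^t$ has positive entries. First-order optimality gives $F_{t-1}(Q)\ge F_{t-1}(Q^t)+\mathrm{KL}(Q\|Q^t)$ on $\mathcal K$. Minimizing over the whole product of simplices, we obtain

$$\begin{aligned}F_t(Q^{t+1})-F_{t-1}(Q^t)&\ge\min_Q\big\{\mathrm{KL}(Q\|Q^t)+\eta\langle Q,H_t+\tfrac\eta2H_t^2\rangle\big\}\\&=-\sum_j\log\sum_rQ^t_{jr}\exp\big(-\eta H_{t,jr}-\tfrac{\eta^2}2H_{t,jr}^2\big)\\&\ge\eta\langle Q^t,H_t\rangle-\tfrac{\eta^2}2\langle Q^t,H_t^2\rangle.\qquad\because\text{(5) and }-\log v\ge1-v\end{aligned}$$

Sum over $t$, and use $F_0(Q^1)\ge0$ and $F_T(Q^{T+1})\le F_T(Q^*)$. ∎

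**Lemma 3.** *Under the assumptions of Lemma 1, if $|x_j^*|\le R_r$, then*

$$\mathbb E\sum_{t\le T}\big(h_j(u_{jr})-h_j(x_j^*)\big)\le\frac{\Gamma(1+\log T)}\lambda-\frac\lambda4\,\mathbb E\sum_{t\le T}(u_{jr}-x_j^*)^2.$$

*Proof.* Let $e_t=u_{jr}-x_j^*$ at the start of round $t$. Clipping does not increase the distance to $x_j^*$, so

$$h_j(u_{jr})-h_j(x_j^*)=h_j'(u_{jr})e_t-\frac\lambda2e_t^2\le\frac{\lambda t}4(e_t^2-e_{t+1}^2)+\frac{h_j'(u_{jr})^2}{\lambda t}-\frac\lambda2e_t^2.$$

Now use $\sum_{t\le T}t(e_t^2-e_{t+1}^2)\le\sum_{t\le T}e_t^2$ and (2). ∎

The three lemmas combine into our general guarantee.

**Theorem 1.** *Assume (A1), (A2), $x^*\in\mathcal D$, and that $z_t\in\mathcal D$ always holds. For every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le\frac{160\,\sigma^2k\log(edT)}{\gamma\,\xi\,\mu}.$$

*Proof.* Let $r_j=0$ for $j\notin S^*$. For $j\in S^*$, let $r_j$ be the largest $r\ge1$ with $|x_j^*|\le R_r$. Then $R_{r_j}^2\le4(x_j^*)^2+R^2/d$. Hence the point $Q^*$ with $Q^*_{jr_j}=1$ lies in $\mathcal K$, and

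$$\mathrm{KL}(Q^*\|Q^0)\le d\log(1+1/d)+k\log(dL)\le k(1+2\log d).$$

Put $\Delta=\sum_j(u_{jr_j}-x_j^*)^2$, so that $\sum_j(u_{jr_j}-x_j)^2\le2D+2\Delta$. Lemma 2 with $H_{t,jr}=h_j(u_{jr})$, together with (2), gives

$$\mathbb E\sum_t\Big[\langle Q,h\rangle-\sum_jh_j(u_{jr_j})\Big]\le\frac{k(1+2\log d)}\eta+\frac{\xi\mu}8\,\mathbb E\sum_t(V+2D+2\Delta).$$

For $j\notin S^*$ we have $u_{jr_j}=x_j^*=0$. Applying Lemma 3 to the other coordinates gives

$$\mathbb E\sum_t\sum_j\big(h_j(u_{jr_j})-h_j(x_j^*)\big)\le\frac{k\Gamma(1+\log T)}\lambda-\frac\lambda4\,\mathbb E\sum_t\Delta.$$

Add these inequalities and apply Lemma 1. Since $\lambda\ge\xi\mu$, the resulting coefficients of $V$, $D$ and $\Delta$ are non-positive. Therefore

$$\mathrm{Reg}_T\le\frac{k\Gamma}{\xi\mu}(5+8\log d+\log T)\le\frac{8k\Gamma\log(edT)}{\xi\mu}.\qquad∎$$

Step 3 need not be solved exactly. Suppose we use a point of $\mathcal K$ within $\ell_1$-distance $\epsilon_t$ of the minimizer. Lemma 2 still applies to the exact minimizers, and by (2) the regret bound grows by at most $\sum_t\epsilon_t(2R\sqrt\Gamma+2\eta\Gamma R^2)$. Inverse-polynomial precision is thus sufficient.

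## 4 GUARANTEES FOR MONOTONE COSTS

We now construct $P$, the rounding and $W$. In the first two theorems, we fix $\delta\in(0,1]$ and set

$$B=(1+\delta/2)\bar\kappa,\qquad q_j=\frac{Bp_j}{1+(B-1)p_j}.$$

Then (1) holds with equality, $q_j\le Bp_j$, and $\xi\ge\delta/3$.

**Theorem 2.** *Assume (A1), (A2) and $\theta c\ge(1+\delta)\bar\kappa c^*/\beta+2\rho$. Given $\theta$ and $\beta$, Algorithm 1 can be run in polynomial time under the hard budget $c$, with*

$$\mathrm{Reg}_T\le\frac{480\,\sigma^2k\log(edT)}{\delta\mu}\Big(1+\frac{8\,w([d])}{\delta\theta c}\Big).$$

*Proof.* Take $P=\{p\in[0,1]^d:\langle w,p\rangle\le c^*/\beta\}$. It contains $\mathbf 1_{S^*}$ by the definition of $\beta$.

We round $q$ by standard dependent rounding. While two coordinates $i,j$ of positive weight are fractional, move along $w_je_i-w_ie_j$ by a mean-zero random amount that makes one of them integral. Then round the remaining coordinates independently. This preserves the marginals and gives

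$$w(S)\le\langle w,q\rangle+\rho\le Bc^*/\beta+\rho.$$

Let $X=\bar\kappa c^*/\beta$ and $c_0=\theta c-Bc^*/\beta-\rho$. By assumption, $c_0\ge\rho+\delta X/2$. Hence

$$\theta c=c_0+(1+\delta/2)X+\rho\le(2+2/\delta)c_0\le4c_0/\delta.$$

Scan $[d]$ and split it into parts of weight at most $c_0$, opening a new part only when necessary. Two consecutive parts together weigh more than $c_0$, so there are at most $1+2w([d])/c_0$ parts. Let $W$ be a uniformly random part.

Summing marginal costs gives $G(S\cup W)\le w(S\cup W)/\theta\le c$. Theorem 1 now yields the regret bound. Step 3 minimizes an entropy under two linear constraints, so it takes polynomial time. ∎

For i.i.d. data, the iterate of a uniformly random round is feasible and has expected excess loss $\mathrm{Reg}_T/T$. Theorem 2 therefore also gives a guarantee for the offline problem of Section 1. Its budget is linear in $\kappa$ and independent of the accuracy, and no training example exceeds that budget.

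For submodular costs, $\beta$ can be as small as $1/k$. An expected budget removes this parameter.

**Theorem 3.** *Let $G$ be monotone and submodular, given by a value oracle. Assume (A1) and (A2) on $\mathbb R^d$, and $c\ge(1+\delta)\bar\kappa c^*$. Algorithm 1 can be run in polynomial time under the expected budget $c$, with*

$$\mathrm{Reg}_T\le\frac{480\,\sigma^2k\log(edT)}{\delta\mu}\Big(1+\frac{4\,G([d])}{\delta c}\Big).$$

*Proof.* For $v\ge0$, let $\hat G(v)=\int_0^\infty G(\{j:v_j>s\})\,ds$. This function is monotone and positively homogeneous. It is convex, and its values and subgradients can be computed with $d$ oracle calls (Lovász, 1983). Take $P=\{p\in[0,1]^d:\hat G(p)\le c^*\}$.

Let $S=\{j:q_j>s\}$, with $s$ uniform in $[0,1]$. Then $\mathbb E_tG(S)=\hat G(q)\le Bc^*$. Put $c_0=c-Bc^*$, which is at least $\delta c/4$. Let $W=[d]$ with probability $\gamma=\min\{1,c_0/G([d])\}$, and $W=\emptyset$ otherwise. Subadditivity gives $\mathbb E_tG(S\cup W)\le c$, and Theorem 1 applies. ∎

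**Theorem 4.** *Let $G$ be monotone and subadditive. Assume (A1), (A2) and $c=Bc^*+c_0$, where $B>\bar\kappa$ is an integer and $c_0\ge\rho$. Under the hard budget $c$, Algorithm 1 achieves*

$$\mathrm{Reg}_T\le\frac{160\,\sigma^2k\,\tau(c_0)\log(edT)}{\xi\mu}.$$

*It runs in polynomial time given oracles that maximize linear functions over the sets of cost at most $c^*$ and at most $c_0$.*

*Proof.* Take $P=\operatorname{conv}\{\mathbf 1_A:G(A)\le c^*\}$. Write $p$ as the mean of a distribution on these sets, and let $S$ be the union of $B$ independent samples. Then $q_j=1-(1-p_j)^B$, and

$$\frac{q_j}{1-q_j}=\Big(1+\frac{p_j}{1-p_j}\Big)^B-1\ge\frac{Bp_j}{1-p_j}.$$

This is (1). Draw $W$ from the distribution that defines $\tau(c_0)$. Subadditivity gives $G(S\cup W)\le c$, so Theorem 1 applies. The equivalence of optimization and separation (Grötschel et al., 1988) yields Step 3, the decomposition of $p$ and the distribution of $W$ in oracle-polynomial time. ∎

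These oracles perform exactly the projection that CBG approximates.

## 5 LOWER BOUNDS

All our lower bounds concern least squares. They allow unlimited computation, and the prediction may be any function of the history and the purchased features. We bound the average regret over a random instance, so some fixed instance attains each bound.

**Theorem 5.** *For every learner, the following hold.*

*(i) For every monotone $G$ and hard budget $c\ge\rho$, some i.i.d. instance satisfying (A1)–(A3) with $k=\mu=\nu=R=1$ and $\sigma^2=2$ has*

$$\mathrm{Reg}_T\ge\tfrac14\min\{T,\lfloor\tau(c)/2\rfloor\}.$$

*For submodular $G$ and an expected budget, the same holds with $G([d])/c$ in place of $\tau(c)$.*

*(ii) Let $G(S)=|S|$, $2\le k\le c$, $\mu\in(0,1]$ and $d\ge32k^2c/\mu^2$. Under the hard budget $c$, some i.i.d. instance satisfying (A1)–(A3) with $\nu=2$, $R=1$ and $\sigma^2=12$ has*

$$\mathrm{Reg}_T\ge\frac1{32}\min\Big\{\mu T,\ \frac{kd}{384\,\mu c}\Big\}.$$

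Part (ii) matches the bound $O(kd\log(dT)/(\mu c))$ that Theorem 2 gives for fixed $\delta$.

*Proof.* (i) By linear programming duality, there is a distribution $\pi$ on $[d]$ with $\pi(U)\le1/\tau$ whenever $G(U)\le c$, where $\tau=\tau(c)$. In the submodular case, take $\pi_j=G(j\mid[j-1])/G([d])$. Then $\pi(U)\le G(U)/G([d])$, so $\mathbb E_t\pi(U_t)\le1/\tau$ with $\tau=G([d])/c$.

Draw $J\sim\pi$. Let $a_t$ be uniform on $\{\pm1\}^d$, $y_t=a_{t,J}$ and $x^*=e_J$. Until $J$ is purchased, the observations are independent signs whose law does not depend on $J$. Hence $\Pr[J\in U_1\cup\dots\cup U_t]\le t/\tau$. A round with $J\notin U_t$ has expected loss at least $1/2$, whereas $x^*$ has no loss. Sum over $t\le\tau/2$.

(ii) *The instance.* Take $n=\lfloor k/2\rfloor$ disjoint blocks of $m=\lfloor d/n\rfloor$ coordinates. Note that $m\ge d/(2n)\ge64nc/\mu^2$. Hide an independent, uniformly random pair in each block.

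The features are jointly Gaussian with mean zero and unit variance. The members of a hidden pair have correlation $-(1-\mu)$, and all other correlations vanish. The covariance thus has its eigenvalues in $[\mu,2]$.

Let $x^*_j=1/(2\sqrt n)$ on the hidden coordinates. Let $y$ be $\langle a,x^*\rangle$ plus independent Gaussian noise of variance $1-\mu/2$, so that $\operatorname{Var}y=1$. Condition (A2) follows from the inequality $\mathbb E[X^2Y^2]\le3\,\mathbb EX^2\,\mathbb EY^2$ for centered jointly Gaussian variables.

An observed hidden pair explains variance $\mu/(2n)$ of $y$. One member alone explains $b^2=\mu^2/(4n)\le\mu/(4n)$. These contributions add across pairs. Hence every hidden pair not contained in $U_t$ adds at least $\mu/(8n)$ to the expected regret of round $t$, and no round has negative expected regret.

*Finding a pair.* Put $N=nm/(8\mu^2)$. Fix a block and the pairs of all other blocks. For a candidate pair $e$, let $\mathcal E_e$ be the event that some $U_t$ with $t\le T$ contains $e$ while the cumulative number of purchases in the block is at most $N$.

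We compare the instance that hides $e$ with a null instance that hides nothing in this block. In the null instance, the noise variance is raised to keep $\operatorname{Var}y=1$. Stop the interaction as soon as a chosen set contains $e$ or takes the count above $N$, before its data are revealed. The stopped transcript determines $\mathcal E_e$.

A round that misses $e$ has the same law in both instances. In a round that includes exactly one member $j$ of $e$, the observed features have the same law. Given these features, $y$ has law $\mathcal N(\zeta,v+b^2)$ under the null and $\mathcal N(\zeta+ba_j,v)$ otherwise, for some $\zeta$ and some $v\ge1/2$. The divergence of this round, with expectation under the null, is

$$\frac12\Big(\log\frac v{v+b^2}+\frac{2b^2}v\Big)\le2b^2.$$

By the chain rule, the divergence of the stopped transcripts, averaged over $e$, is at most $2b^2\cdot2N/m=1/8$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/4$.

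Any $N$ purchases made in sets of size at most $c$ cover at most $Nc/2$ pairs. The average null probability of $\mathcal E_e$ is therefore at most $Nc/(m(m-1))\le1/4$. Thus the true pair is found within $N$ purchases with probability at most $1/2$.

*Conclusion.* Let $T_1=nN/(4c)$. If $T\le T_1$, at most $n/4$ blocks receive more than $N$ purchases. In expectation, at least $n/4$ hidden pairs are then never observed jointly, and $\mathrm{Reg}_T\ge\mu T/32$. Finally, $T_1\ge2$ and $T_1\ge kd/(192\mu^2c)$. Using the first $\min\{T,\lfloor T_1\rfloor\}$ rounds proves the claim. ∎

## 6 THE BUDGET THRESHOLD

We show that the factor $\kappa$ in the budget cannot be reduced without a large increase in regret. Let $G(S)=|S|$, with a hard budget. Fix $\delta\in(0,1)$, $\kappa\ge1+\delta$ and $k\ge1+4/\delta$, and put

$$\nu=1+\delta/2,\qquad\mu=\nu/\kappa,\qquad R^2=\kappa,\qquad\sigma^2=12\kappa.$$

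Let $\mathcal C$ be the class of least squares instances in which $\Sigma_t\succeq\mu I$, and in which $x^\top\Sigma_tx\le\nu\|x\|^2$ and (A2) hold for all $x$ with at most $6\kappa k$ non-zeros. These instances satisfy (A1)–(A3) for every budget $c\le3\kappa k$.

**Theorem 6.** *If $c\le(1-\delta)\kappa k$, then for every learner some instance in $\mathcal C$ has*

$$\mathrm{Reg}_T\ge\frac{\delta^2}{240}\min\{T,T_0\},\qquad T_0=\Big\lfloor\frac{\delta^2d^2}{60\,\kappa^2k^4}\Big\rfloor.$$

The idea is to make all features equally informative, while the noise on a hidden set partly cancels. The hidden set is then worth about $\kappa k$ ordinary features, but it can be detected only through pairs.

*Proof.* Let $S^*$ be a uniformly random $k$-set, and put $\alpha=(1-\mu)/(k-1)\le\delta/4$. Let $C$ have unit diagonal, off-diagonal entries $-\alpha$ within $S^*$, and zeros elsewhere. Its eigenvalues lie in $\{\mu,1,1+\alpha\}$, and $C\mathbf 1_{S^*}=\mu\mathbf 1_{S^*}$.

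Put $b^2=\delta/(24\kappa k)$. In the first $T_0$ rounds, draw

$$y\sim\mathcal N(0,1),\qquad a=by\mathbf 1+\mathcal N(0,C).$$

Then $\Sigma=C+b^2\mathbf 1\mathbf 1^\top\succeq\mu I$. On unit vectors with at most $6\kappa k$ non-zeros, its quadratic form is at most $1+\alpha+6\kappa kb^2\le\nu$.

Take $x^*=b\mathbf 1_{S^*}/(\mu+b^2k)$. We have $\|x^*\|^2\le1/(4\mu)\le R^2$, and the expected loss of $x^*$ is

$$\frac1{2(1+s_1)},\qquad\text{where }s_1=\frac{b^2k}\mu=\frac\delta{24\nu}.$$

After round $T_0$, keep the law of $a$ and set $y=\langle a,x^*\rangle$. These later rounds have non-negative regret. In both phases $\operatorname{Var}y\le1$ and $\operatorname{Var}a_j\le25/24$, so the Gaussian moment inequality gives (A2).

If $|U\cap S^*|\le1$, then $(a_U,y)$ has the same law as it would have with $C=I$. Until some $U_t$ contains two elements of $S^*$, the interaction can therefore be coupled with one that is independent of $S^*$. The probability that this occurs by round $T_0$ is at most

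$$T_0\cdot\frac{c^2}2\cdot\frac{k^2}{d^2}\le\frac{\delta^2}{120}.$$

When $t\le T_0$ and $|U_t\cap S^*|\le1$, even the Bayes predictor has expected loss

$$\frac1{2(1+b^2|U_t|)}\ge\frac1{2(1+s_0)},\qquad\text{where }s_0=\frac{(1-\delta)\delta}{24}.$$

We have $s_1-s_0\ge\delta^2/48$ and $s_0,s_1\le1/24$. Each of the first $T_0$ rounds thus has expected regret at least

$$\frac{s_1-s_0}{2(1+s_0)(1+s_1)}-\frac12\cdot\frac{\delta^2}{120}\ge\frac{\delta^2}{240}.\qquad∎$$

Quadratic regret is attainable below the threshold if we permit exhaustive search.

**Lemma 4.** *For least squares with $G(S)=|S|$, $\Sigma_t\succeq\mu I$, (A2) and $c\ge2k+2$, there is a learner with $\mathrm{Reg}_T=O(\sigma^2d^2k\log(edT)/\mu)$.*

*Proof.* Applying (A2) at $se_i$ and letting $s\to\infty$ gives $\mathbb E_ta_i^2a_j^2\le\sigma^2/R^2$. For each $k$-set, take an $(R/T)$-net of the ball of radius $R$ on these coordinates. The union $\mathcal Z$ of the nets has at most $(3dT)^k$ points.

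Run the rule of Lemma 2 on the simplex over $\mathcal Z$, with the uniform prior. Let $x$ be the mean of the current distribution $Q$. Play the average $z$ of two independent samples from $Q$, and also buy two independent uniform coordinates $I,J$. Use the losses

$$H(u)=d\,\partial_If_t(z)(u-x)_I+\tfrac38d^2a_Ia_J(u-x)_I(u-x)_J.$$

Write $\|v\|_\Sigma^2=v^\top\Sigma_tv$. Since $\|z\|\le R$ and $\|u-x\|\le2R$,

$$\mathbb E_tH(u)=\langle\nabla l_t(x),u-x\rangle+\tfrac38\|u-x\|_\Sigma^2,\qquad\mathbb E_tH(u)^2\le\frac{6d^2\sigma^2}\mu\|u-x\|_\Sigma^2.$$

Let $x^\circ$ be the point nearest to $x^*$ in the net of a $k$-set containing $S^*$. Put $D=\|x^\circ-x\|_\Sigma^2$ and $V=\mathbb E_{u\sim Q}\|u-x\|_\Sigma^2$. Since $\mathbb E_tl_t(z)=l_t(x)+V/4$, we have

$$\mathbb E_tl_t(z)-l_t(x^\circ)=\mathbb E_t\big[\langle Q,H\rangle-H(x^\circ)\big]-\tfrac18(D+V).$$

With $\eta=\mu/(24d^2\sigma^2)$, the last term cancels the second-order term of Lemma 2. The regret against $x^\circ$ is thus at most $k\log(3dT)/\eta$. By convexity and (A2), replacing $x^\circ$ with $x^*$ adds at most $\sqrt{2k}\,\sigma R\le\sqrt{2k}\,\sigma^2/\mu$. ∎

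Theorems 2, 5(i) and 6, together with Lemma 4, give the threshold.

**Corollary 1.** *Fix $\delta,\kappa,k$ as above, and let $d\to\infty$ with $d^2\le T\le d^{O(1)}$. The minimax regret over $\mathcal C$ satisfies the following bounds.*

| Features per example | Lower bound | Upper bound |
|---|---|---|
| $2k+2\le c\le(1-\delta)\kappa k$ | $\Omega(d^2)$ | $O(d^2\log d)$ |
| $(1+\delta)\kappa k+2\le c\le3\kappa k$ | $\Omega(d)$ | $O(d\log d)$, by Algorithm 1 |

The factor $1/(\theta\beta)$ in Theorem 2 is also necessary. Suppose $\beta k\ge1$, and define

$$G(S)=\begin{cases}\max\{1,\beta|S|\},&1\le|S|\le k,\\ \beta k+(|S|-k)/\theta,&|S|>k.\end{cases}$$

This cost has parameters $\theta$ and $\beta$, and every $k$-set costs $c^*=\beta k$. A budget of

$$c\le c^*+\frac{(1-\delta)\kappa-1}{\theta\beta}\,c^*$$

buys at most $(1-\delta)\kappa k$ features, so Theorem 6 applies. For large $\kappa$, nearly linear regret therefore requires the budget $\kappa c^*/(\theta\beta)$ to leading order in the worst case.

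## 7 CONCLUSION

Under RSC, RSM and a moment bound, a learner can compete with every cheap predictor at logarithmic regret while respecting a monotone feature budget throughout. For sparse least squares with a covariance bounded below, the condition number marks the budget at which searching single features suffices and searching pairs becomes unnecessary. We have not determined whether the factor $2\kappa-1$ is needed without (A3), or whether the logarithm in the regret can be reduced.
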